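# A Short Proof of the Bound on Expansions by OBAT Relative to Sequential Greedy Best-First Search

Claude

*Autonomous unpublished manuscript*

## Abstract

One Bench At a Time (OBAT) is a parallel greedy best-first search (GBFS) due to Shimoda and Fukunaga. They proved that on a finite, solvable state space, OBAT with $k$ threads expands at most $N+k|p|$ states, where $N$ and $p$ are the number of expansions and the solution of sequential GBFS under some tie-breaking policy. We give a shorter proof by charging each extra expansion to a state on the sequential solution. A state on this path and all the states charged to it must be held by threads at the same moment, so there are at most $k$ of them. This also improves the bound to $N+(k-1)|p|$, in which the coefficient $k-1$ is optimal.

## 1 Introduction

GBFS (Doran and Michie 1966) is a standard algorithm for satisficing planning, but running it on several cores is risky. When threads share an open list in the obvious way, the ratio of parallel to sequential expansions can be arbitrarily large (Kuroiwa and Fukunaga 2020). Even PUHF, which expands only states that GBFS expands under some tie-breaking policy, has this defect (Shimoda and Fukunaga 2025).

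Shimoda and Fukunaga (2025) introduced OBAT to remove this risk. Their main result (Theorem 4) is that on a finite, solvable state space, OBAT with $k$ threads expands at most

$$\max_\tau\,\bigl(N_\tau+k|p_\tau|\bigr)\tag{1}$$

states. Here GBFS with tie-breaking policy $\tau$ expands $N_\tau$ states and returns the path $p_\tau$. Later work by Tomasz et al. (2026) gives a constant-factor bound for a different algorithm, TOP-GBFS. The only proof of (1) that we know of is the original one.

That proof has three parts. The first replays the completed expansions of OBAT as a sequential search. The second bounds the number of heuristic values among the expansions left incomplete. It does so by extracting a decreasing subsequence of the solution returned by OBAT and following the queues between consecutive members. The third bounds the number of incomplete expansions per value by a pigeonhole argument over threads.

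We keep the replay, which we prove again in a few lines, and replace the other two parts by one charging argument. The idea is to let the *sequential* search compare the heuristic values. If OBAT prefers $x$ to $y$, while GBFS expands $y$ and leaves $x$ in its open list, then the two states are tied.

This paper makes two contributions: (1) a short, self-contained proof of the OBAT bound, valid for every thread schedule and tie-breaking policy; and (2) from the same proof, a reduction of the coefficient $k$ to the optimal value $k-1$.

Section 2 fixes notation and reviews the techniques we borrow. Section 3 describes OBAT, and Section 4 contains the whole proof. Section 5 extends the bound to a variant of OBAT that evaluates successors in parallel.

## 2 Preliminaries and Background

**State Spaces.** A state space has a finite set of states $S$, a successor function $\mathit{succ}:S\to2^S$, an initial state $s_{init}$, and a set of goal states, which have no successors. A heuristic is a function $h:S\to\mathbb R$ that is zero on goals. A *solution* is a path $p$ from $s_{init}$ to a goal, and $|p|$ is its number of transitions. Like Shimoda and Fukunaga, we assume throughout that a solution exists.

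**Sequential GBFS.** GBFS repeatedly removes a state of minimum $h$-value from its open list, breaking ties by a policy $\tau$. It stops if the state is a goal, and otherwise adds the successors that it has not generated before. After expanding a set $C$ of non-goal states, its open list is therefore

$$F(C)=\Bigl(\{s_{init}\}\cup\bigcup_{c\in C}\mathit{succ}(c)\Bigr)\setminus C .$$

For both GBFS and OBAT, we count a state as *expanded* as soon as it is removed from the open list, even if it is a goal. GBFS always returns a solution, and it expands every state on that solution.

**Arguments Along a Path.** We use the fact that the first unexpanded state on a solution is in the open list, which goes back to the analysis of A\* (Hart, Nilsson, and Raphael 1968). Charging the waste of $k-1$ processors to a single chain is familiar from list scheduling (Graham 1969). Li and Wah (1990) give related performance bounds for parallel tree search. Our proof does not rely on any result of these papers.

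## 3 One Bench At a Time (OBAT)

A non-goal state $s$ is an *$a$-state* if $h(s)\le h(u)$ for all $u\in\mathit{succ}(s)$, and a *$b$-state* otherwise. OBAT holds back the successors of a $b$-state by placing the state in a second queue, $\mathit{Deferred}$.

Let $\mathit{Active}$ be the set of states on which threads are working. Initially $\mathit{Open}=\mathit{Closed}=\{s_{init}\}$, and $\mathit{Active}$ and $\mathit{Deferred}$ are empty. To *insert* a state is to add it to $\mathit{Open}$ and $\mathit{Closed}$, unless it is already in $\mathit{Closed}$. A state is *pending* while it is in $\mathit{Open}\cup\mathit{Active}\cup\mathit{Deferred}$. The threads perform three kinds of step.

- **Take($s$):** $s$ moves from $\mathit{Open}$ to $\mathit{Active}$.
- **Finish($s$):** a non-goal state $s$ leaves $\mathit{Active}$. If it is an $a$-state, its successors are inserted. If it is a $b$-state, it enters $\mathit{Deferred}$.
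- **Release($s$):** $s$ leaves $\mathit{Deferred}$ and its successors are inserted.

The steps obey three rules.

- **(R1)** Take($s$) and Release($s$) require $h(s)\le h(u)$ for every pending $u$.
- **(R2)** Take($s$) requires $h(s)<h(u)$ for every $u\in\mathit{Deferred}$.
- **(R3)** Take($s$) requires $|\mathit{Active}|\le k-1$.

A thread that takes a goal returns a solution, and we regard the goal as staying in $\mathit{Active}$.

**Definition 1.** A *run* is any finite sequence of steps that starts from the initial configuration and obeys (R1)–(R3). The states it expands are the states it takes.

A run may stop anywhere, so it does not matter how quickly the other threads halt once a goal is taken.

**Relation to the Pseudocode.** Every execution of Algorithm 2 of Shimoda and Fukunaga (2025) gives a run. Release is lines 10–19, Take is lines 20–22, and Finish is the update in lines 26–36. Take and Release lock both queues, and Finish locks the queue it changes. Hence only two Finish steps on different queues can overlap, and these can be listed in either order.

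Each active state is recorded in the variable $s_j$ of its thread until after its Finish step. The tests in lines 10, 11 and 21 therefore enforce (R1). Rule (R2) holds because line 10 resolves ties in favor of $\mathit{Deferred}$. Rule (R3) holds because each thread holds at most one state and only an idle thread takes one.

**Definition 2** (after Shimoda and Fukunaga). An $a$-state becomes *committed* at its Take step, and a $b$-state at its Release step. Goals are never committed.

Each state enters $\mathit{Open}$ at most once. It stops being pending only in the step that inserts its successors, and it is committed in that step or earlier.

**Example of a Run.** Take layers $L_0=\{s_{init}\},L_1,\dots,L_d$, with $k$ states in each layer after $L_0$. States in $L_i$ have $h$-value $d-i$. For $i<d$ their successor set is $L_{i+1}$, and the states of $L_d$ are the goals. Under every policy, GBFS expands one state per layer, so $N_\tau=d+1$ and $|p_\tau|=d$.

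OBAT can take all states of a non-goal layer, move them all to $\mathit{Deferred}$, release one, and repeat with the next layer. At the end, all $k$ threads can take a goal before any of them returns. This run expands $1+kd$ states.

## 4 Analysis of the Number of Expansions

Fix a run. At any moment, write $F$ for $F(C)$, where $C$ is the set of states committed so far. The following lemma is the inequality behind the replay argument of Shimoda and Fukunaga (2025, Theorem 2). We need it for every Take and Release step, including those that commit nothing.

**Lemma 1.** *Just before Take($s$) or Release($s$), the state $s$ belongs to $F$ and has minimum $h$-value in $F$.*

*Proof.* The state $s$ is not yet committed, and it is either $s_{init}$ or was inserted as a successor of a committed state. So $s\in F$.

Let $u\in F$. If $u\in\mathit{Closed}$, then $u$ is pending because it is uncommitted, and (R1) gives $h(s)\le h(u)$. Otherwise $u$ is a successor of a committed state $c$ whose successors have not yet been inserted. Such a $c$ is an active $a$-state, so $h(s)\le h(c)\le h(u)$. ∎

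**Theorem 1.** *For every run of OBAT with $k$ threads on a finite, solvable state space, there is a tie-breaking policy $\tau$ with which GBFS expands all but at most $(k-1)|p_\tau|$ of the states expanded by the run.*

*Proof.* Let $\tau$ rank the committed states first, in order of commitment, then the other states taken in the run, and then the rest. With this policy, GBFS begins by expanding the committed states in order. Indeed, once it has expanded those committed before $s$, its open list is the set $F$ just before $s$ is committed. In that set $s$ has the best rank and, by Lemma 1, minimum $h$-value. Thus every set $F$ arising in the run occurs as an open list of GBFS. Let $p=p_\tau$ be the solution that GBFS goes on to find.

Call a state $x$ *extra* if the run takes it but GBFS never expands it. Charge $x$ to the first state $y$ on $p$ that is uncommitted just before Take($x$). Such a $y$ exists because goals are never committed. At that moment $y\in F$, and Lemma 1 gives $x\in F$ and $h(x)\le h(y)$. So GBFS has both states in its open list, and it later selects $y$ while $x$ is still there. Hence $h(y)=h(x)$ and $\tau$ ranks $y$ ahead of $x$. In particular, the run takes $y$ too.

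Now fix a state $y$ that receives a charge, and consider the group consisting of $y$ and the states charged to it. All its members have the same $h$-value, and all are taken. Let $z$ be the last to be taken. Just before Take($z$), the other members are uncommitted: extra states are never committed, and if $y\ne z$, then $y$ is uncommitted because $z$ is charged to it. Each of them is therefore in $\mathit{Active}$ or $\mathit{Deferred}$. By (R2) none is in $\mathit{Deferred}$, so by (R3) there are at most $k-1$ of them. Hence $y$ receives at most $k-1$ charges.

Finally, $s_{init}$ receives no charge, since $F=\{s_{init}\}$ until it is committed. There are $|p|$ other states on $p$. ∎

**Corollary 1.** *On a finite, solvable state space, OBAT with $k$ threads expands at most $\max_\tau\bigl(N_\tau+(k-1)|p_\tau|\bigr)$ states. In particular, bound (1) holds.*

Since Theorem 1 bounds a set difference, the corollary also holds if neither algorithm counts goals as expansions. Since $|p_\tau|<N_\tau$, OBAT expands at most $k$ times as many states as GBFS with worst-case tie-breaking.

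The example in Section 3 attains the bound of Corollary 1, because $1+kd=(d+1)+(k-1)d$. Stopping that run at the first goal taken saves only $k-1$ expansions, independently of $d$. The coefficient $k-1$ is therefore optimal under that stopping rule as well.

**Comparison with the Original Analysis.** The proof above uses no decreasing subsequence of the path, does not track which thread deferred which state, and does not examine the queues at termination. It also avoids two points that need care in the original argument. First, states still held by threads when the search stops are counted along with all the others. Second, only the path found by GBFS appears. The path returned by OBAT can differ from it, since two $a$-states with a common successor may finish in the opposite order to that in which they were committed.

## 5 OBAT with Separate Generation and Evaluation

Shimoda and Fukunaga (2025) state, omitting the proof, that (1) also holds for OBAT$_S$. This variant uses Separate Generation and Evaluation (Shimoda and Fukunaga 2024).

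In OBAT$_S$, a thread that takes a non-goal state $s$ places one evaluation job for each successor of $s$ in a shared queue. We take Finish($s$) to be performed once, by the thread that completes the last of these jobs, or by the taking thread if there are none. Before each attempt to Take or Release, a thread must find the job queue empty. The tests enforcing (R1) and (R2) are unchanged.

**Corollary 2.** *Theorem 1 and Corollary 1 hold for OBAT$_S$ as described above.*

*Proof.* Only (R3) needs checking. Consider a Take step, and let $t$ be the latest earlier moment at which some thread found the job queue empty. No job was waiting at time $t$, so each of the $m$ states then active occupied a thread of its own. Those $m$ threads cannot take a state without finding the queue empty again. Each of the other $k-m$ threads can take at most one state without doing so. Hence at most $k$ states are active just after the Take step. ∎

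## 6 Conclusion

We derived the expansion bound for OBAT from three rules: a selected state is best among the pending states, deferred states win ties, and at most $k$ states are active. Charging extra expansions to the sequential solution shortens the proof and gives the optimal coefficient $k-1$. As in the original theorem, the tie-breaking policy used for comparison depends on the parallel run. The result therefore compares OBAT with worst-case tie-breaking, and not with a policy fixed in advance.
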